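# Inverse-Square Coupling of Oscillators through Colliding Waves in a Strongly Coupled Excitable Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two oscillators at the ends of a long excitable chain emit waves that collide and annihilate. We ask whether the collision always screens the oscillators from each other. We use the phase model of Orr and Ermentrout with $c_{eo}=c_{ee}$ large, $0<c_{oe}<1$, and oscillator frequencies between $1$ and $1+c_{oe}$, in an explicit invariant region without phase slips. We find a threshold at the frequency $1+\frac{\sqrt3}{2}c_{oe}$. Below it, the faster oscillator leads, and identical oscillators can hold a phase difference proportional to the chain length $N$ for an exponentially long time. When both oscillators are above it, the chain sets the frequency and neither oscillator leads: their locked phase difference is bounded in $N$ even if their frequencies differ. Each end then repels the collision point by an inverse-square law, which we prove with error $o(N)$ for every initial state in the region. A phase difference proportional to $N$ decays on the time scale $N^3$.

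## I. INTRODUCTION

Pacemaker cells in the heart, the gut and aggregating slime molds communicate through tissue that is excitable but does not oscillate by itself. Orr and Ermentrout [1] modeled this with two phase oscillators joined by a chain of excitable cells. In their simulations of 100 cells, identical oscillators appeared to keep an arbitrary phase difference, while a mismatch let the faster one take over the chain. They explained both observations by the annihilation of colliding waves, which hides each oscillator from the other. Here we ask whether two oscillators can feel each other at long range even though every wave is destroyed on the way.

Several neighboring problems have been studied. For chains in which every cell oscillates, Kopell and Ermentrout [2] showed that the frequency can be selected at an end or in the interior. Krug [3] and Popkov and Schütz [4] described the analogous maximal-current phase of driven lattice gases. A note in [4] predicts that the wall between two phases of equal maximal current performs an unbiased random walk. Viscous shocks, the usual model for colliding wave trains, move exponentially slowly on bounded intervals [5], and the interaction of spirals through collision interfaces is studied in [6].

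The closest rigorous work concerns contact defects, which have the same wave train, with zero group velocity, on both sides. Sandstede and Scheel [7] found their algebraic tails. Ivanov and Sandstede [8] showed that such a defect, if it exists, persists on a long interval with an algebraically small change of frequency. The slow passage behind our inverse-square law is the one found there. Our defect joins two opposite wave trains, we derive its existence from the model, and we follow its motion from arbitrary data in the invariant region.

We first show that a strongly coupled chain has a fastest wave train, with about six cells per wavelength. We then prove that there is one attracting locked state in the invariant region at every length. Below a threshold frequency, we confirm the picture in [1] for exponentially long times. Above it, we show that both parts of that picture fail.

## II. METHODS

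We write $x=y_0$ and $z=y_N$ for the oscillators (O cells) and $y_1,\dots,y_{N-1}$ for the excitable cells (E cells). With $f(y)=1-b\cos y$, the model is

$$
\begin{aligned}
\dot x&=\omega_x+a\sin(y_1-x),\\
\dot y_j&=f(y_j)+c\,[\sin(y_{j-1}-y_j)+\sin(y_{j+1}-y_j)],\\
\dot z&=\omega_z+a\sin(y_{N-1}-z).
\end{aligned}\tag{1}
$$

Here $b>1$, $a=c_{oe}\in(0,1)$ and $c=c_{eo}=c_{ee}=1/\varepsilon$. Phases are real numbers, so $x-z$ is the phase difference accumulated along the chain. We set

$$\omega_x=1+a\sin k_x,\qquad \omega_z=1+a\sin k_z,\qquad 0\le k_z\le k_x<\pi/2 .$$

The threshold will be at $\pi/3$.

**Throughout, $c$ is fixed and sufficiently large in terms of the other parameters, independently of $N$.** Constants in $O(\varepsilon^n)$ do not depend on $c$. Other constants may depend on $c$, but not on $N$, $t$ or the initial state.

Fix $\max(k_x,\pi/3)<\kappa_0<\kappa<\pi/2$. We replace the sine in the coupling terms by an odd smooth function $\sigma$, bounded with all its derivatives, such that $0<\sigma'\le1$ and $\sigma=\sin$ near $[-\kappa,\kappa]$. Theorem 1 shows that this does not change the solutions we study.

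The modified system is cooperative and irreducible, so the standard comparison principle applies [9]. The *residual* of a function $B(t)$ at a cell is the left side of (1) minus the right side. A supersolution has nonnegative residuals, and a subsolution has nonpositive residuals. A supersolution that starts above a subsolution stays above it. This also holds on part of the chain if the order is maintained at the bordering cells. Distinct ordered solutions immediately become strictly ordered.

A function has *frequency* $\Omega>0$ if each component gains $2\pi$ in time $2\pi/\Omega$. A *locked state* is a solution with a frequency. If $B$ has the same frequency as a locked state $Y$, we can shift $B$ in time until $B\ge Y$ with contact. Contact cannot occur where the residual of $B$ is positive. This is the sliding method [10].

## III. RESULTS

### A. Wave trains

We start with an infinite chain of E cells and ask what constant force $F$ sustains the wave $y_j=U(\Omega t+kj)$. The equation is

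$$\Omega U'=F+f(U)+c\sum_\pm\sigma(U_\pm-U),\qquad U_\pm(\theta)=U(\theta\pm k).\tag{2}$$

We require $u=U-\theta$ to be $2\pi$-periodic with mean $\langle u\rangle=0$. With $\sigma'_\pm=\sigma'(U_\pm-U)$, the linearization is

$$\mathcal Lw=-\Omega w'+f'(U)w+c\sum_\pm\sigma'_\pm\,(w_\pm-w).$$

**Lemma 1.** *For each real $k$ and each $\Omega>0$, Eq. (2) has a unique solution $(U,F)$. It is smooth in $(\theta,k,\Omega)$ and even in $k$. Moreover $U'>0$ and*

$$F=\Omega\,(1+\langle u'^2\rangle)-1.\tag{3}$$

*Every smooth periodic function is uniquely a constant plus $\mathcal Lw$ with $\langle w\rangle=0$.*

*Proof.* The nonlinear terms in (2) are bounded. Removing their mean and integrating gives a map of $u$ with relatively compact range, so Schauder's theorem gives a solution.

Let $(\tilde U,\tilde F)$ be a solution with $\tilde F\ge F$. Take the least $\tau$ such that $\tilde U(\cdot+\tau')\ge U$ for all $\tau'\ge\tau$. The periodic function $w=\tilde U(\cdot+\tau)-U\ge0$ has a zero and satisfies $\Omega w'\ge\tilde F-F-Cw$. Hence $w\equiv0$, $\tilde F=F$ and $\tau=0$. Taking $\tilde U=U$ shows that $U'\ge0$. Then $\mathcal LU'=0$ gives $\Omega U''\ge-CU'$, so $U'>0$. Multiplying (2) by $U'$ and averaging gives (3).

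Next put

$$\mathcal Gw=\frac{\mathcal L(U'w)}{U'}=-\Omega w'+\sum_\pm r_\pm(w_\pm-w),\qquad r_\pm=\frac{c\,\sigma'_\pm U'_\pm}{U'}>0.$$

The same positivity argument, applied to $\max w-w$, shows that $\ker\mathcal G$ consists of constants. Evaluating at the extrema of $w$ shows that $\mathcal Gw$ cannot have a strict sign. Thus $\ker\mathcal L$ is spanned by $U'$, and $1$ is not in the range. Since $\mathcal L$ has Fredholm index zero, the last assertion follows. The implicit function theorem gives $C^1$ dependence on parameters in every $C^m$, and repeated differentiation of (2) gives smoothness. ∎

**Lemma 2.** *Let $h(k)=\cos k\,(1-\cos k)$ and $k_0>0$. On $k_0\le k\le\kappa$, $\frac12\le\Omega\le2$, we have $u,u',\partial_ku=O(\varepsilon)$ and*

$$F=\Omega-1+\frac{\Omega b^2\varepsilon^2}{8h(k)^2}+O(\varepsilon^3)\quad\text{in }C^2.\tag{4}$$

*For every $k$,*

$$F\ge\Omega-1+\frac{\Omega b^2}{4(\Omega+b+ck^2)^2}.\tag{5}$$

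*Proof.* Multiply (2) by $\varepsilon$, remove the mean, and call the result $E(u)=0$. Let $\Lambda$ be the Fourier multiplier

$$i\varepsilon\Omega n+2\cos k\,(1-\cos nk),\qquad n\ne0.$$

Its real part is bounded below for $1\le|n|\le4$, because $4\kappa<2\pi$. We can therefore solve order by order for $\bar u=\sum_{n=1}^4\varepsilon^nu_n$, where $u_n$ is a trigonometric polynomial of degree at most $n$ and $u_1=-b\cos\theta/(2h)$. Then $E(\bar u)=O(\varepsilon^5)$, together with its parameter derivatives.

Higher modes can be resonant, so we must estimate the inverse of $DE(\bar u)$. In any fixed Sobolev space,

$$DE(\bar u)=\Lambda-\varepsilon J+O(\varepsilon^2),$$

where $J$ is bounded and links only adjacent modes. We have $\|\Lambda^{-1}\|=O(\varepsilon^{-1})$, with a gain of one derivative. Of two adjacent modes, at least one has multiplier bounded away from zero, so $\|\Lambda^{-1}J\Lambda^{-1}\|=O(\varepsilon^{-1})$. Thus $DE(\bar u)=\Lambda(1-K)$ with $K$ bounded and $K^2=O(\varepsilon)$. Its inverse $(1+K)(1-K^2)^{-1}\Lambda^{-1}$ is $O(\varepsilon^{-1})$.

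The contraction principle and uniqueness now give $u-\bar u=O(\varepsilon^4)$. Differentiate $E(u)-E(\bar u)=O(\varepsilon^5)$ in the parameters. Each differentiation costs at most one Sobolev derivative and a factor $\varepsilon^{-1}$. The first and second parameter derivatives of $u-\bar u$ are therefore $O(\varepsilon^3)$ and $O(\varepsilon^2)$, and (3) gives (4).

For (5), put $S=\sigma(U_+-U)-\sigma(k)$. In the normalized $L^2$ norm, $\|S\|\le|k|\|u'\|$. The coupling term in (2) is $c(S-S_-)$. Taking the first Fourier coefficient of (2) gives $b/2\le(\Omega+b+ck^2)\|u'\|$. Now use (3). ∎

The unforced waves satisfy $F=0$. By (4), this defines a dispersion relation

$$\Omega=H(k)=1-\frac{b^2\varepsilon^2}{8h(k)^2}+O(\varepsilon^3)\quad\text{in }C^2[k_0,\kappa].$$

We write $Q_k=U(\cdot,k,H(k))$ for their profiles. Since $h'=\sin k\,(2\cos k-1)$, the function $H$ has exactly one critical point, a nondegenerate maximum $\Omega_*=H(k_*)$. There

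$$k_*=\tfrac\pi3+O(\varepsilon),\qquad \Omega_*=1-2b^2\varepsilon^2+O(\varepsilon^3),$$

$$F_k=0,\qquad F_\Omega=1+O(\varepsilon^2),\qquad F_{kk}=24b^2\varepsilon^2+O(\varepsilon^3).\tag{6}$$

All wave frequencies used below lie in $[1-M\varepsilon^2,2]$, for a constant $M$ that can be fixed before $c$. By (5), we can choose $k_0$ so small that $F>0$ at these frequencies for $|k|\le k_0$. Extend $H$ evenly, and by zero on $|k|<k_0$. Then, at these frequencies,

$$F(k,\Omega)\text{ has the sign of }\Omega-H(k)\qquad(|k|\le\kappa).\tag{7}$$

### B. Locking at every length

Put $\theta_j=Q_{\kappa_0}^{-1}(y_j)$ and define

$$\mathcal R=\{y:\ |\theta_{j+1}-\theta_j|\le\kappa_0\text{ for all }j\}.$$

This region contains every state whose neighboring phases differ by at most $\kappa_0-O(\varepsilon)$. Within it, all such differences are less than $\kappa$, so $\sigma$ agrees with the sine.

**Theorem 1.** *For every $N\ge2$, the region $\mathcal R$ is forward invariant. It contains a locked state $Y$, with all $\dot Y_j>0$, and every solution in $\mathcal R$ converges to a time shift of $Y$. If $\omega_x=\omega_z$, then $Y_0=Y_N$.*

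*Proof.* Suppose that, in the variables $\theta_j$, a cell is exactly $\kappa_0$ ahead of a neighbor. If it is an E cell, its other neighbor is at most $\kappa_0$ ahead of it, so (2) gives $\dot\theta_j\le H(\kappa_0)$. If it is an O cell of frequency $\omega$, then $\dot\theta_j=\omega-a\sin\kappa_0+O(\varepsilon)<H(\kappa_0)$. Likewise, a cell exactly $\kappa_0$ behind a neighbor has $\dot\theta_j\ge H(\kappa_0)$. This proves invariance.

The rest follows the argument for sliding states of Frenkel–Kontorova chains [11]. Since $\dot x\ge1-a>0$, there is a return map from $x=0$ to $x=2\pi$. After subtracting $2\pi$ from all phases, it maps a cube into itself, and Brouwer's theorem gives $Y$. Sliding $Y$ against itself, as in Lemma 1, gives $\dot Y\ge0$. The variational equation then gives $\dot Y>0$.

For a state $y$, let $\tau^+$ be the least $\tau$ with $y\le Y(\tau)$, and let $\tau^-$ be the greatest $\tau$ with $y\ge Y(\tau)$. Along a solution, $\tau^+-t$ is nonincreasing and $\tau^--t$ is nondecreasing. Their difference decreases strictly unless it is zero. It is continuous on $\mathcal R$, which is compact modulo a common shift by $2\pi$, so it tends to zero.

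If $\omega_x=\omega_z$, the reflection of $Y$ equals $Y(\cdot+\tau)$ for some $\tau$. Reflecting twice gives $\tau=0$. ∎

We denote the frequency of $Y$ by $\Omega_N$.

### C. Modulated waves

We next build comparison functions from waves of slowly varying slope, in the spirit of [12,13]. By Lemma 1, there are a smooth periodic $W(\theta,k,\Omega)$ and a constant $D(k,\Omega)$ with

$$\mathcal LW+c\sum_\pm\sigma'_\pm\left[\tfrac12U'_\pm\pm(\partial_kU)_\pm\right]=D.\tag{8}$$

Let $k(s)\in[-\kappa,\kappa]$ solve $k'=g(k)\ge0$, let $\Psi'=k$, and put $\Omega(k)=\bar\Omega-vk$. Define

$$B_j(t)=(U+k'W)\big(\bar\Omega t+\Psi(s),\,k(s),\,\Omega(k(s))\big),\qquad s=j-vt.\tag{9}$$

Thus $B_j=\bar\Omega t+\Psi(j-vt)+O(1)$.

**Lemma 3.** *If $|g|,|g'|,|v|\le\mu\le1$ on the slopes in use, the residual of $B$ at an E cell is*

$$F(k,\Omega(k))-D(k,\Omega(k))\,k'+O(\mu k').\tag{10}$$

*Also $D_*:=D(k_*,\Omega_*)=\frac c2(1+O(\varepsilon))$.*

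*Proof.* Since $k''=g'k'$, Taylor expansion gives, up to $O(\mu k')$,

$$\dot B_j=\Omega(U'+k'W'),\qquad B_{j\pm1}=U_\pm+k'\left[\tfrac12U'_\pm\pm(\partial_kU)_\pm+W_\pm\right].$$

Now (2) and (8) give (10).

At $(k_*,\Omega_*)$, put $\chi=\partial_kU/U'$. Differentiating (2) gives $\mathcal G\chi=r_--r_+$. With this identity, (8) becomes

$$\frac{D_*}{U'}=\mathcal G\Big(\frac W{U'}-\frac{\chi^2}2\Big)+\frac12\sum_\pm r_\pm\big(1\pm(\chi_\pm-\chi)\big)^2 .$$

By Lemma 2, the last term is $\frac c2(1+O(\varepsilon))$. Evaluate the identity at a maximum and a minimum of $W/U'-\chi^2/2$. ∎

The constant in our law of motion will be

$$A=\frac{2\pi^2D_*^2}{F_\Omega F_{kk}}=\frac{\pi^2c^4}{48b^2}\,(1+O(\varepsilon)),\tag{11}$$

with the derivatives taken from (6).

Suppose the slope at an end satisfies $|k|\ge k_0$ and that $\Omega=1+O(\varepsilon)$. By Lemma 2, up to $O(\varepsilon)+O(k')$, the residual is

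$$a\,(\sin(-k)-\sin k_x)\ \text{ at }x,\qquad a\,(\sin k-\sin k_z)\ \text{ at }z.\tag{12}$$

So a steep outgoing wave is a supersolution at an oscillator, and a shallow one is a subsolution.

One special case will be used repeatedly. Suppose that $\Omega(k)>H(k)$ on $[p,q]$, and let $g$ be a small positive multiple of $(k-p)(q-k)$. By (7) and (10), $B$ is a strict supersolution at every E cell, and

$$B_j=\bar\Omega t+\max\{p(j-j_0-vt),\,q(j-j_0-vt)\}+\text{const}+O(1).$$

We call this a $(p,q)$-*corner*. Its position $j_0$ and the constant are free, and $v=0$ unless we say otherwise.

**Lemma 4.** *Let $y$ be a solution in $\mathcal R$, let $w_j=y_j-\Omega_*t$, and let $\eta>0$ be small. There is $C=C(\eta)$ such that, for large $N$:*

*(i) $w_m(t)\le w_m(t_0)+\eta(t-t_0)+C$ for all $m$ and $t\ge t_0$.*

*(ii) If $w_m\le P$ on $[t_1-Cm,t_1]$, then $w_j(t_1)\le P+(k_*+\eta)(m-j)+C$ for $0\le j\le m$. The mirror statement holds at the other end.*

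*Proof.* (i) Place a $(-\kappa,\kappa)$-corner of frequency $\Omega_*+\eta$ at $m$, at height $y_m(t_0)+O(1)$, so that it lies above $y(t_0)$. By (12), it is a supersolution on the whole chain unless $m$ is within a bounded distance of an end. The remaining $m$ follow because neighboring phases differ by less than $\kappa$.

(ii) Take a $(-\kappa,-k_*-\eta)$-corner with frequency $\Omega$ slightly below $\Omega_*$. Place it at a bounded distance from $x$, so that it is a supersolution at $x$. Normalize it so that

$$0\le B_j(t)-\big[\Omega_*t+P+(\Omega_*-\Omega)(t_1-t)+(k_*+\eta)(m-j)\big]\le C.$$

It lies above $y$ at cell $m$ throughout the time interval. If $(\Omega_*-\Omega)C\ge\kappa$, it also lies above $y$ on cells $0,\dots,m$ at time $t_1-Cm$. Comparison finishes the proof. ∎

Each $Y_j-\Omega_Nt$ has oscillation at most $2\pi$, because $Y_j$ is increasing. If $k_x>\pi/3$, the wave $Q_{k_*}(\Omega_*t-k_*j)$ is a subsolution, so $\Omega_N\ge\Omega_*$. In that case part (ii) gives

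$$Y_0-Y_m\le(k_*+\eta)m+C,\qquad Y_N-Y_{N-m}\le(k_*+\eta)m+C.\tag{13}$$

### D. Long chains below the threshold

By Theorem 1, identical oscillators eventually synchronize. Below the threshold, this can take exponentially long.

**Theorem 2.** *Let $0<k_x=k_z<\pi/3$. There is $\gamma>0$ with the following property. For each large $N$, there is an increasing function $X_0$ of frequency $1+O(\varepsilon^2)$ such that, for every $|\tau|\le\gamma N$, some solution in $\mathcal R$ satisfies*

$$|x(t)-X_0(t+\tau)|+|z(t)-X_0(t-\tau)|\le e^{-\gamma N}\qquad(0\le t\le e^{\gamma N}).$$

*Proof.* We first find the wave emitted by one oscillator. Let $n=\lfloor N/4\rfloor$, and let $k$ range over a small fixed interval around $k_x$. Close the chain $0,\dots,n$ by setting $y_{n+1}=Q_k(Q_k^{-1}(y_n)-k)$.

The proof of Theorem 1 gives a unique locked state $X$ of this system. Its frequency is continuous in $k$, by uniqueness and compactness. By (12), the wave $Q_k(H(k)t-kj)$ is a subsolution at the lower end of the interval and a supersolution at the upper end. Hence, for some $k=\hat k$, the frequency of $X$ equals $\Omega=H(\hat k)$.

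Write $X_j=Q_{\hat k}(\Omega t-\hat kj+p_j(t))$. The $p_j$ are periodic, $p_{n+1}=p_n$, and (2) gives

$$\dot p_j=a_j^-(p_{j-1}-p_j)+a_j^+(p_{j+1}-p_j),\qquad 0<a_j^\pm(t)\le C.$$

By the maximum principle, the range of $p_j$ is contained in that of $p_{j-1}$. The function $\Delta=\max p_{j-1}-p_j\ge0$ satisfies $\dot\Delta\ge-2C\Delta$. So $\min\Delta\ge(1-\lambda)\max\Delta$ for a fixed $\lambda<1$, which gives $\operatorname{osc}p_j\le\lambda\operatorname{osc}p_{j-1}$. After a time shift, $|p_j|\le2\pi\lambda^j$.

Extend $X$ to the whole chain by setting $p_j=0$ for $j>n$. It lies in $\mathcal R$ and is a subsolution apart from errors $O(\lambda^n)$ at cells $n$ and $n+1$. Put

$$X^L_j(t)=X_j(t+\tau),\qquad X^R_j(t)=X_{N-j}(t-\tau).$$

Their linear phases agree at $j_0=N/2+\Omega\tau/\hat k$, which lies in $[N/3,2N/3]$ if $\gamma$ is small.

We join them by a modulated wave $S$ with $v=0$, $g=\mu F(\cdot,\Omega)$ on $(-\hat k,\hat k)$, and slope zero at $j_0$. For small $\mu$, it increases in time and has residual $F(1+O(\mu))>0$. Since $H'(\hat k)\ne0$, its slope tends exponentially to $\pm\hat k$. By symmetry, its phase can be chosen asymptotic to both linear phases. It then exceeds both by at least $(\hat k-|k|)/(C\mu)$, because $k'\le C\mu(\hat k-|k|)$. The profile $U+k'W$ differs from $Q_{\hat k}$ by $O(\hat k-|k|)$, so $S$ lies above both waves for small $\mu$.

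Let $B$ equal $X^L$ for $j\le n$, $X^R$ for $j\ge N-n$, and $S$ in between. It is a supersolution apart from exponentially small errors at the junctions. All three of $B,X^L,X^R$ increase in time, at a rate bounded below at the junctions. An exponentially small change of speed $\delta$ therefore absorbs the errors. The solution starting at $\max(X^L(0),X^R(0))\in\mathcal R$ satisfies

$$\max(X^L,X^R)\big((1-\delta)t\big)\le y(t)\le B\big((1+\delta)t\big).$$

At $j=0$ and $j=N$, the two bounds differ by $O(\delta t)$. Decreasing $\gamma$ gives the result. ∎

#### 1. Heterogeneity

When the slower oscillator is below the threshold, the faster one leads by a phase proportional to $N$.

**Theorem 3.** *Let $k_x\neq\pi/3$ and $k_z<\bar k:=\min(k_x,\pi/3)$. Given a small $\eta>0$, for $c$ sufficiently large and then $N$ sufficiently large,*

$$|Y_0-Y_N-\bar kN|\le3\eta N.$$

*Proof.* The unforced wave of slope $-(\bar k-\eta)$ is a subsolution, so $\Omega_N\ge H(\bar k-\eta)$. Lemma 4(i) gives $\Omega_N\le\Omega_*+o(1)$. There is therefore a $(-\bar k+2\eta,\bar k-2\eta)$-corner of frequency $\Omega_N$, with constants uniform in $N$. Placed at a bounded distance from $z$, it is a strict supersolution at every cell except $x$. Sliding forces contact at $x$, so $Y_0-Y_N\ge(\bar k-2\eta)N-C$.

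If $k_x>\pi/3$, the upper bound follows from (13). If $k_x<\pi/3$, the invariance argument of Theorem 1 also works with $k_x+\eta$ in place of $\kappa_0$. The smaller region must contain $Y$, which gives the upper bound. ∎

### E. Long chains above the threshold

We now let both oscillators demand waves steeper than the fastest one.

**Theorem 4.** *Let $\pi/3<k_z\le k_x<\pi/2$. For $y(0)\in\mathcal R$, let $L(t)\in[0,N]$ solve*

$$2k_*\,\dot L=\frac A{L^2}-\frac A{(N-L)^2},\tag{14}$$

$$L(0)=\frac{\min_j\,(y_j(0)+k_*j)-\min_j\,(y_j(0)-k_*j)}{2k_*},$$

*with the solution defined by continuity if $L(0)$ is $0$ or $N$. Then, as $N\to\infty$,*

$$y_j(t)-x(t)=k_*\big(|j-L(t)|-L(t)\big)+o(N),$$

*uniformly in $j$, in $y(0)\in\mathcal R$ and in $t\ge N^2$. In particular, $x-z=k_*(2L-N)+o(N)$.*

Thus two wave trains collide near cell $L(t)$. The constants $k_*$ and $A$ depend only on $b$ and $c$, so the law does not involve the oscillators' parameters.

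*Proof.* Put $w=y-\Omega_*t$ and

$$V_j(\alpha,\beta)=\max\{\alpha-k_*j,\ \beta-k_*(N-j)\}.$$

The vertex of $V$ is at $L=N/2+(\alpha-\beta)/(2k_*)$. We show that $w$ approaches such a profile, and that the profile then obeys

$$\dot\alpha=A/L^2,\qquad\dot\beta=A/(N-L)^2.\tag{15}$$

We fix a small $\eta$ and then take $N$ large. Constants multiplying powers of $\eta$ are independent of $\eta$.

*Step 1: the collision forms in time $O(N)$.* Let

$$\alpha=\min_j\,(y_j(0)+k_*j),\qquad \beta=\min_j\,(y_j(0)+k_*(N-j)).$$

The corresponding vertex is $L(0)$. The unforced waves of slopes $\pm k_*$ are subsolutions, so $w\ge V-O(1)$ for all time.

By Lemma 4(i), no $w_j$ increases by more than $o(N)$ in a time $O(N)$. Apply Lemma 4(ii) on both sides of the cells attaining the two minima. At a time $t_1=C(\eta)N$, we obtain

$$w_j\le\alpha+k_*j+O(\eta N),\qquad w_N\le\beta+O(\eta N).$$

On $[-\kappa,k_*-\eta]$, the difference $\Omega_*-H(k)$ is at least a positive multiple of $(k+k_*)^2$. For a sufficiently small fixed $v\in(0,\eta^2)$, the line

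$$\Omega(k)=\Omega_*+v^{3/2}-v(k+k_*)$$

therefore lies above $H$ on that interval. Start the corresponding moving corner at a bounded distance from $x$, so that it is a supersolution at $x$. With $t'=t-t_1$, it has the form

$$B_j-\Omega_*t=\alpha+C_1\eta N+(v^{3/2}-k_*v)t'+\max\{-\kappa(j-vt'),(k_*-\eta)(j-vt')\}+O(1).$$

For large $C_1$, it lies above $y$ at $t'=0$. Since $\beta=\alpha+k_*(N-2L(0))$, it lies above $y$ at cell $N$ while $vt'\le L(0)$. Hence it is an upper bound during that time.

When the corner passes a cell $j\le L(0)$, we obtain $w_j\le V_j+O(\eta N)$. When it reaches $L(0)$, we obtain the same bound for all $j\ge L(0)$. By Lemma 4(i), these bounds persist. Thus $w=V+O(\eta N)$ at time $t_1+N/v$.

*Step 2: slow passage through the fastest wave.* Suppose that $\Omega(-k_*)=\Omega_*+e$, where $e>0$ is of order $N^{-2}$ and $v=O(N^{-2})$. For small $q=k+k_*$, (6) gives

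$$F(k,\Omega(k))=\big(F_\Omega e+\tfrac12F_{kk}q^2\big)\big(1+O(|q|+N^{-1})\big).$$

Integrating over a small fixed neighborhood of $-k_*$ and using (11), we find

$$\int\frac{D_*\,dk}{F}=\sqrt{A/e}+O(\log N),\qquad\int\frac{|q|\,dk}{F}=O(\log N).\tag{16}$$

The same holds at $+k_*$. In the next two steps, $L/N$ lies in a fixed compact subset of $(0,1)$.

*Step 3: a supersolution.* Define $e_1,e_2$ by

$$(1+\eta)\sqrt{A/e_1}=L-\eta N,\qquad(1+\eta)\sqrt{A/e_2}=N-L-\eta N.$$

Choose the line $\Omega(k)$ with $\Omega(-k_*)=\Omega_*+e_1$ and $\Omega(k_*)=\Omega_*+e_2$. Then $v=(e_1-e_2)/(2k_*)$. On $[-\kappa,\kappa]$, the function $F=F(k,\Omega(k))$ is positive and satisfies $|dF/dk|\le C\sqrt F$. Set

$$g=\frac{\zeta(k)\,F}{(1+\eta)D_*\,(1+F/\nu)}.$$

Here $\nu>0$ is small and fixed. The smooth cutoff $\zeta\le1$ is positive on $(-\kappa,\kappa)$, vanishes at $\pm\kappa$, and equals $1$ near $[-k_*,k_*]$.

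We have $g=O(\nu)$ and $g'=O(\sqrt\nu)$. Near $\pm k_*$, where $D<(1+\eta/2)D_*$, the residual (10) is positive because $g\le F/((1+\eta)D_*)$. Elsewhere it is positive because $F$ is bounded below and $\nu$ is small.

Put the zero of the slope at $L$. By (16), the slope stays near $-k_*$ over a length $L-\eta N+O(\log N)$, and near $k_*$ over a length $N-L-\eta N+O(\log N)$. It passes from one to the other over a bounded length. Also by (16), we can normalize $\Psi$ so that $\Psi=V+O(\log N)$ on $[\eta N,(1-\eta)N]$ and $\Psi\ge V-O(\log N)$ everywhere.

While $|v|t\le\eta N/2$, the slopes at the ends are close to $\mp\kappa$, so $B$ is a supersolution there too. This holds for $t\le\vartheta\eta N^3$, where $\vartheta>0$ is independent of $\eta$. During that time, on $[2\eta N,(1-2\eta)N]$,

$$B_j-\Omega_*t=V_j(\alpha+e_1t,\ \beta+e_2t)+O(\log N).$$

*Step 4: a subsolution.* Take $v=0$, $\Omega=\Omega_*+e$ and $g=F/((1-\eta)D_*)$, where

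$$(1-\eta)\sqrt{A/e}=L+3\eta N.$$

The passage through $-k_*$ has length $L+3\eta N+O(\log N)$. We use only its middle part, on cells $0\le j\le L+\eta N$. There $q=O(1/N)$, since the part of the passage with $|q|\ge K/N$ has length $O(N/K)$.

Lemma 3 applies with $\mu=O(1/N)$ and gives the residual $g\,(-\eta D_*+O(1/N))<0$. The residual at $x$ is negative because $k_*<k_x$. We normalize this subsolution to equal $(\Omega_*+e)t+\alpha-k_*j+O(1)$.

Construct the corresponding piece on $j\ge L-\eta N$, using $N-L$ and $\beta$. The maximum of the two pieces is a subsolution on the whole chain as long as they cross inside their overlap. After decreasing $\vartheta$, this holds for $t\le\vartheta\eta N^3$.

*Step 5: iteration.* All the rates $e$ in Steps 3 and 4 agree with (15) up to $O(\eta N^{-2})$. Suppose that $|w-V(\alpha,\beta)|\le\rho N$ at some time. Shift the two comparison functions by multiples of $2\pi$ so that they enclose $y$.

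A time $\vartheta\eta N^3$ later, the same estimate holds with $\rho$ increased by $O(\eta^2)$ and $(\alpha,\beta)$ advanced by one Euler step of (15). Near the ends, the upper bound comes from Lemma 4(ii) with $m=\lceil2\eta N\rceil$, at a further cost $\eta m+C=O(\eta^2N)$. At intermediate times, the additional error is $O(\eta N)$.

A time $sN^3$, with $s$ fixed, takes $O(1/\eta)$ steps. During these, $L/N$ stays in a compact subset of $(0,1)$, because (14) moves it toward $1/2$. Letting $N\to\infty$ and then $\eta\to0$ proves the theorem for $N^2\le t\le sN^3$, when $L(0)/N$ is bounded away from $0$ and $1$.

Otherwise, first change $\alpha$ or $\beta$ by an arbitrarily small multiple of $N$. Neither comparison nor (14) amplifies this change. Finally, for $t>sN^3$, restart the argument at time $t-sN^3$. For large $s$, the original and restarted solutions of (14) are both arbitrarily close to $N/2$ on the scale $N$. This gives uniformity in time. ∎

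Let $T_N(\delta)$ be the least time after which $|x-z|\le\delta N$ for every solution in $\mathcal R$. Under the assumptions of Theorem 4, integrating (14) gives, for fixed $0<\delta<k_*$,

$$\lim_{N\to\infty}\frac{T_N(\delta)}{N^3}=\frac{2k_*}{A}\int_0^{\frac12-\frac{\delta}{2k_*}}\frac{\xi^2(1-\xi)^2}{1-2\xi}\,d\xi .$$

Under the assumptions of Theorem 2, the same quantity is at least $e^{\gamma N}$ for small $\delta$.

#### 1. Heterogeneity

Above the threshold, a difference in frequencies no longer produces a leader.

**Theorem 5.** *Let $\pi/3<k_z\le k_x<\pi/2$. Then*

$$\Omega_N=\Omega_*+\frac{4A+o(1)}{N^2},\qquad Y_0-Y_j=k_*\min(j,N-j)+o(N),$$

*and $|Y_0-Y_N|$ is bounded uniformly in $N$ and $t$.*

*Proof.* For $L=N/2$, the functions in Steps 3 and 4 are comparison functions for all time. Their frequencies enclose $\Omega_N$, and letting $\eta\to0$ gives the first formula. The second is Theorem 4 at large times.

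For the last assertion, we reflect part of the chain. Fix $\kappa_1\in(\pi/3,k_z)$ and an integer $m$, independent of $c$, with $m(k_z-\kappa_1)>8\pi+1$. Let $P_j$ be the time average of $\sin(Y_j-Y_{j-1})$. Averaging (1) gives, for large $N$,

$$P_N=\sin k_z+O(\varepsilon),\qquad P_{j+1}-P_j=O(\varepsilon).$$

Since $k_z>\pi/3$, we have $\sin s\le\sin k_z+(s-k_z)\cos k_z$ for all $|s|\le\pi/2$. The time average of $Y_N-Y_{N-m}$ is therefore at least $mk_z-1$ for large $c$.

Apply (13) with $k_*+\eta<\kappa_1$ to successive blocks of $m$ links. There is an $\ell$, bounded independently of $N$, for which the time average of $Y_\ell-Y_{\ell+m}$ is at most $m\kappa_1$. Each difference stays within $4\pi$ of its average. Hence

$$Y_\ell(t)-Y_{\ell+m}(t)<Y_N(t')-Y_{N-m}(t')\qquad\text{for all }t,t'.\tag{17}$$

On $\ell\le j\le N$, put $Z_j(t)=Y_{N+\ell-j}(t+\tau)$, with $\tau$ the least shift for which $Z\ge Y$. Then $Y_\ell(t)\le Y_N(t+\tau)\le Y_\ell(t+2\tau)$, so $\tau\ge0$.

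Contact at $j=\ell$ contradicts (17). At interior cells, $Y$ and $Z$ solve the same equations, so contact there spreads to both neighbors and hence to $\ell$. Contact must therefore occur at $j=N$, at some time $t_0$. This gives

$$Y_N(t_0)=Y_\ell(t_0+\tau)\ge Y_\ell(t_0)\ge Y_0(t_0)-\kappa\ell.$$

Thus $Y_0-Y_N\le\kappa\ell+4\pi$ at all times. Exchanging the ends gives the lower bound. ∎

## IV. DISCUSSION

We have shown that annihilating waves need not screen two oscillators from each other. In a strongly coupled chain, oscillators that are fast enough drive the medium to its fastest wave train. A stretch of this wave of length $L$ runs faster than $\Omega_*$ by about $A/L^2$, so the shorter side gains phase and pushes the collision back toward the center. Even the slower oscillator gains on the faster one when the collision lies on its side.

Several questions remain. We give no explicit lower bound on $c$, so the results are not claimed for the values $c_{eo}=2$, $c_{ee}=3$ simulated in [1]. We do not treat states outside $\mathcal R$ or frequencies exactly at the threshold. Theorem 4 resolves phase differences to within $o(N)$, and Theorem 1 gives convergence beyond that without a rate. Linearizing (14) suggests that the final approach also has rate of order $N^{-3}$, but we have not proved this. It would also be interesting to know whether chains of conductance-based cells with a fastest wave train obey the same law.
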